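# FROZEN GATES: A SHORT PROOF OF LAZY TRAINING AT LARGE SPECTRAL NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lazy training, in which a neural network follows its own linearization, has been proposed as a reason why generalization degrades in continual learning. The proposal rests on a recent theorem: one large singular value per layer makes a network with smooth ReLU-like activations lazy, and the approximation improves when the pre-activations avoid zero. The existing proof estimates the Hessian of the network separately in these two cases. We give a short, self-contained proof of the full theorem that never forms this Hessian. Each pre-activation moves so little during training that the scalar mean value theorem controls its *gate*, the slope of the activation at that point. This gives one error bound, determined by the smallest pre-activation magnitude at initialization, which contains both known rates. It also shows that a logarithmic pre-activation margin is enough for the faster rate.

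## 1 INTRODUCTION

Neural networks trained at a large scale can behave like linear models with fixed features (Jacot et al., 2018; Chizat et al., 2019; Lee et al., 2019). This behaviour is known as *lazy training*. Anonymous (2026) connect it to continual learning, where spectral norms grow from one task to the next, and name the resulting state the *spectral lazy regime*.

Their main theorem concerns a depth-$L$ multilayer perceptron (MLP) whose weight matrices have top singular value $\eta$. It gives two rates for the distance between the outputs of the trained network and of its trained linearization. The *general rate* is $O(\eta^{-1})$. The *fast rate* is $O(\eta^{-L})$ and requires the pre-activations to be bounded away from zero. The theorem is not a direct instance of the result of Chizat et al. (2019), since the activation is not homogeneous and only part of each matrix is scaled.

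The only proof we know of is the original one, which uses six auxiliary results. It bounds the Hessian of the network in two cases, extends these bounds to a ball, and keeps the trajectory in the ball by a bootstrap argument. It then compares the outputs through the tangent kernel, and finally compares the parameters.

We take a first-order route. After normalization, each block of the Jacobian is a product of weights, activations and gates. The first two kinds of factor change by $O(\eta^{-L})$ during training, so only the gates can cause a slower rate. Each gate is a function of a single pre-activation, which moves by $O(\eta^{-1})$. A one-variable estimate therefore settles both rates at once. The other tools are standard: the energy estimate of Chizat et al. (2019), layerwise perturbation bounds as in Du et al. (2019a), and Grönwall's inequality. Appendix A gives detailed credits.

Our contributions are as follows:

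- We prove the full lazy training theorem of Anonymous (2026) from one lemma, an energy inequality and one application of Grönwall's inequality.
- We obtain both rates from a single bound, which holds for all $\eta\ge1$ and does not need the low-rank structure of the initialization.
- We deduce that the fast rate only needs initial pre-activations of order $\log\eta$, and that the assumed bound on the loss residuals holds automatically.

## 2 Lazy Training at Large Spectral Norm

This section recalls the setting and the theorem of Anonymous (2026), then states the bound from which we derive it.

### 2.1 Setup and Notation

**Network.** Fix a depth $L\ge2$ and weights $W=(W_1,\dots,W_L)$ with $W_i\in\mathbb R^{n_i\times n_{i-1}}$, $n_0=d$ and $n_L=k$. On an input $x$, the network computes

$$a_0=x,\qquad z_i=W_ia_{i-1},\qquad a_i=\sigma(z_i)\ \ (i<L),\qquad f(W;x)=z_L,$$

where $\sigma$ acts on each coordinate. We write $z_{i,j}(W;x)$ for coordinate $j$ of $z_i$. The *gates* of hidden layer $i$ form the matrix $D_i:=\operatorname{diag}(\sigma'(z_i))$. The training set is $\{(x_n,y_n)\}_{n=1}^N$, with $\|x_n\|_2\le R_x$.

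**Initialization.** The initial parameters $W_0=(W_{0,1},\dots,W_{0,L})$ are

$$W_{0,i}=\eta\,U_iV_i^\top+R_i,\qquad \|R_i\|_{\rm op}\le R. \tag{1}$$

Here $U_i$ and $V_i$ each have $k_i\ge1$ orthonormal columns, and $R$ does not depend on $\eta$. The original setting also places an orthogonality condition on $R_i$, which we do not need.

**True and Linearized Flows.** The centered network is $h(W;x):=f(W;x)-f(W_0;x)$, and the objective is $\mathcal L(W):=\frac1N\sum_n\ell(h(W;x_n),y_n)$. Let $J_t(x):=\nabla_Wh(W_t;x)$ be the Jacobian at time $t$, and let $\bar h(W;x):=J_0(x)(W-W_0)$ be the linearized network. With $\alpha:=\eta^{-2(L-1)}$, the two flows start at $W_0$ and solve

$$\dot W_t=-\alpha\nabla\mathcal L(W_t)=-\frac\alpha N\sum_{n=1}^NJ_t(x_n)^\top r_t(x_n),\qquad r_t(x_n):=\nabla_u\ell\big(h(W_t;x_n),y_n\big), \tag{2}$$

$$\dot{\bar W}_t=-\frac\alpha N\sum_{n=1}^NJ_0(x_n)^\top\bar r_t(x_n),\qquad \bar r_t(x_n):=\nabla_u\ell\big(\bar h(\bar W_t;x_n),y_n\big). \tag{3}$$

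We follow them up to a fixed time $T<\infty$.

**Assumption 1** (Smooth ReLU-like activation)**.** The function $\sigma$ is $C^2$, and $\sigma'$ and $\sigma''$ are bounded. With $z_+:=\max(z,0)$, the difference $\xi(z):=\sigma(z)-z_+$ and its derivative vanish as $|z|\to\infty$. For some $C_\sigma>0$,

$$|\sigma''(z)|\le C_\sigma e^{-|z|/C_\sigma}\qquad\text{for all }z. \tag{4}$$

In particular, $\xi$ is bounded. The original assumption states (4) for $\xi''$, which is the same condition because $\xi''=\sigma''$ away from zero.

**Assumption 2** (Smooth loss)**.** The loss $\ell(u,y)$ is nonnegative and $C^2$ in $u$, with $\|\nabla_u^2\ell\|_{\rm op}\le M$ everywhere. The residuals satisfy $\|r_t(x_n)\|_2\le G$ for all $n$ and $t\le T$. Neither $M$ nor $G$ depends on $\eta$.

**Assumption 3** (Pre-activation size)**.** Consider the ReLU network with weights $U_iV_i^\top$, given by $\tilde a_0=x$, $\tilde z_i=U_iV_i^\top\tilde a_{i-1}$ and $\tilde a_i=(\tilde z_i)_+$. For some $m>0$ independent of $\eta$, we have $|\tilde z_{i,j}(x_n)|\ge m$ for every example $n$, hidden layer $i$ and unit $j$.

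The definition of $\tilde z_i$ is implicit in Anonymous (2026). We use the one that appears in the derivation of their equation 8.

### 2.2 Agreement with the Linearized Flow

**Theorem 1** (Lazy training; Anonymous, 2026)**.** *Let $W_0$ be given by (1), and let Assumptions 1 and 2 hold. For all $\eta\ge1$,*

$$\sup_{t\le T}\|W_t-W_0\|_F=O(\eta^{-(L-1)}), \tag{5}$$

$$\sup_{t\le T}\max_n\big\|h(W_t;x_n)-\bar h(\bar W_t;x_n)\big\|_2=O(\eta^{-1}), \tag{6}$$

$$\sup_{t\le T}\|W_t-\bar W_t\|_F=O(\eta^{-L}). \tag{7}$$

*If Assumption 3 also holds, then (6) improves to $O(\eta^{-L})$ and (7) improves to $O(\eta^{-(2L-1)})$.*

The original statement requires $\eta$ to exceed a problem-dependent threshold, which here can be taken to be $1$. The proof is in Appendix C.

### 2.3 One bound gives both rates

We derive Theorem 1 from a statement that depends on the initialization only through its size and its *margin*,

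$$\mu:=\min_{n,\ i<L,\ j}|z_{i,j}(W_0;x_n)|\ \ge 0.$$

**Theorem 2** (Margin bound)**.** *Let Assumptions 1 and 2 hold, and fix $K>0$. Let $\eta\ge1$, and let $W_0$ be any initialization with $\max_i\|W_{0,i}\|_{\rm op}\le K\eta$. Set*

$$\varepsilon:=\eta^{-L}+\eta^{-1}e^{-\mu/C_\sigma}. \tag{8}$$

*Then, for all $t\le T$ and all $n$,*

$$\|W_t-W_0\|_F=O(\eta^{1-L}),\qquad \big\|h(W_t;x_n)-\bar h(\bar W_t;x_n)\big\|_2=O(\varepsilon),\qquad \|W_t-\bar W_t\|_F=O(\eta^{1-L}\varepsilon),$$

*with constants independent of $\eta$, $W_0$, $t$ and $n$.*

The first term of (8) accounts for the weights and activations, and the second for the gates. The trivial bound $\mu\ge0$ gives the general rate. The fast rate holds as soon as $\mu\ge(L-1)C_\sigma\log\eta$, since then $\varepsilon\le2\eta^{-L}$. Assumption 3 supplies much more than this: it makes $\mu$ grow linearly in $\eta$. Like Theorem 1, the result compares the two flows and does not say how much either one reduces the loss. The proof is in Appendix B.

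## 3 Why is the proof shorter?

The main saving comes from where the decay of $\sigma''$ is used. A Hessian estimate introduces a curvature term at each layer and propagates it through all later layers, once for each rate. We bound the change of each gate directly. That bound then passes through the rest of the proof as the single number $\varepsilon$.

The margin is also needed only at initialization. A pre-activation moves by a bounded amount, so the right-hand side of (4) changes by at most a constant factor. Table 1 lists the remaining differences.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Control the Jacobian | Second-order recursion in two cases, extended to a ball (their Lemmas 3, 4, 6) | Mean value theorem for each gate (our Lemma 3) |
| Confine the weights | Bootstrap, with constants controlled as the radius varies (their Proposition 5) | Energy inequality (12) |
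| Compare the flows | Kernel drift for outputs, then a second argument for parameters (their Lemmas 7, 8) | One joint estimate, (13) and (14) |
| Use Assumption 3 | Two cases tracked through five lemmas | Once, at initialization, after the dynamics are settled |

Table 1: The two proofs, task by task.

## 4 Conclusion

We gave a first-order proof of the lazy training theorem behind the spectral lazy regime. The proof attributes the gap between the two known rates to the gates whose pre-activations start near zero. As in the original argument, the constants grow quickly with the time horizon. Longer horizons, which matter for long task sequences, are a natural next question.

## AI USE STATEMENT

The arguments and the text of this paper were produced by a generative AI system.

# Appendices

## A Other works

**Lazy training of general models.** Theorem 2.2 of Chizat et al. (2019) treats one fixed model multiplied by a large scalar. In our setting, the normalized network $w\mapsto\eta^{-L}f(\eta w;x)$ has activations $u\mapsto\eta^{-i}\sigma(\eta^iu)$. These vary with $\eta$, and their second derivatives are not uniformly bounded. The quantitative bounds of Chizat et al. (2019, Theorem 2.3) and Boix-Adserà & Littwin (2023) concern the squared loss. They take a Lipschitz constant for the Jacobian as an input, so they leave the network estimate to be done.

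**Origins of the ingredients.** The energy inequality (12) is implicit in Chizat et al. (2019) and explicit in Boix-Adserà & Littwin (2023). Comparing the two flows by Grönwall's inequality is standard (Chizat et al., 2019; Lee et al., 2019). Perturbing the forward pass and the Jacobian layer by layer appears in Du et al. (2019a), Lee et al. (2019) and Bernstein et al. (2020). Li et al. (2024) normalize layers by their initialization scales in wide networks with smooth activations.

Our gate estimate (10) is a smooth analogue of the fact that ReLU units far from zero keep their activation pattern (Li & Liang, 2018; Du et al., 2019b). The orders of magnitude of the activations and the Jacobian, and the expansion (15), appear in Anonymous (2026). Our contribution is to replace their Hessian analysis by the gate estimate and to organize the argument around the single rate (8). All of these estimates are proved below.

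## B Proof of Theorem 2 (Margin bound)

### B.1 Conventions

Vectors carry the Euclidean norm, parameter tuples the Frobenius norm, and matrices and linear maps the operator norm. We write $X=O(b)$ when $\|X\|\le Cb$. The constant $C$ may depend on $L$, the widths, $K$, $R_x$ and $\sigma$. In Lemma 3 it may also depend on $\rho$, and afterwards on $G$, $M$, $T$ and the initial loss $\frac1N\sum_n\ell(0,y_n)$. It never depends on $\eta$, $W_0$, $t$ or $n$.

The *normalized Jacobian* is $A(W;x):=\eta^{1-L}\nabla_Wh(W;x)$.

### B.2 The Jacobian near $W_0$

**Lemma 3** (Frozen Jacobian)**.** *Fix $\rho\ge0$. If $\|W-W_0\|_F\le\rho\,\eta^{1-L}$, then for every $n$,*

$$A(W;x_n)=O(1),\qquad A(W;x_n)-A(W_0;x_n)=O(\varepsilon).$$

*Proof.* Fix the example $x_n$. For a quantity $X$ computed by the network, let $\delta X$ be its value at $W$ minus its value at $W_0$. Since $\eta\ge1$, we have $W_i=O(\eta)$ and $\delta W_i=O(\eta^{1-L})$.

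*Activations.* The function $\sigma$ is Lipschitz, so $a_i=O(1+\|z_i\|)$ and $\delta a_i=O(\|\delta z_i\|)$. Also $z_i=W_ia_{i-1}$ and $\delta z_i=(\delta W_i)a_{i-1}+W_{0,i}\,\delta a_{i-1}$. Induction from $a_0=x_n$ and $\delta a_0=0$ gives

$$a_i=O(\eta^i),\qquad \delta z_i=O(\eta^{i-L}),\qquad \delta a_i=O(\eta^{i-L})\qquad(1\le i<L). \tag{9}$$

*Gates.* By (9), each hidden pre-activation moves by at most $c/\eta\le c$, for some constant $c$. Every point between its two values therefore has absolute value at least $\mu-c$. The mean value theorem and (4) give

$$\|\delta D_i\|\le\frac c\eta\,C_\sigma e^{(c-\mu)/C_\sigma}=O(\varepsilon). \tag{10}$$

*Product.* By the chain rule, the block of $A(W;x_n)$ for layer $i$ maps a direction $E\in\mathbb R^{n_i\times n_{i-1}}$ to

$$\Big(\frac{W_L}{\eta}D_{L-1}\Big)\cdots\Big(\frac{W_{i+1}}{\eta}D_i\Big)\,E\,\frac{a_{i-1}}{\eta^{i-1}}, \tag{11}$$

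where the product to the left of $E$ is empty if $i=L$. Every factor other than $E$ is $O(1)$, both at $W$ and at $W_0$. This gives the first claim.

The factors $W_j/\eta$ and $a_{i-1}/\eta^{i-1}$ change by $O(\eta^{-L})$, and the factors $D_j$ change by $O(\varepsilon)$. Since $\eta^{-L}\le\varepsilon$, replacing the factors one at a time gives the second claim. □

### B.3 Weight motion

Along (2) we have $\|\dot W_t\|_F^2=-\alpha\frac{d}{dt}\mathcal L(W_t)$. By Cauchy–Schwarz and $\mathcal L\ge0$, for $t\le T$,

$$\|W_t-W_0\|_F^2\le t\int_0^t\|\dot W_s\|_F^2\,ds\le\alpha\,T\mathcal L(W_0). \tag{12}$$

Centering gives $\mathcal L(W_0)=\frac1N\sum_n\ell(0,y_n)$, and $\sqrt\alpha=\eta^{1-L}$. So (12) is the first bound of Theorem 2, and Lemma 3 applies along the whole trajectory with $\rho=\sqrt{T\mathcal L(W_0)}$.

The same calculation applies to (3). Both vector fields are $C^1$ and these bounds rule out blow-up, so both flows exist on $[0,T]$.

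### B.4 Comparison of the two flows

Set $\theta_t:=\eta^{L-1}(W_t-W_0)$ and $\bar\theta_t:=\eta^{L-1}(\bar W_t-W_0)$. Write $A_t$, $h_t$ and $\bar h_t$ for $A(W_t;x_n)$, $h(W_t;x_n)$ and $\bar h(\bar W_t;x_n)$, and drop the argument $x_n$ from the residuals as well. By (2), (3) and the chain rule,

$$\dot\theta_t=-\frac1N\sum_nA_t^\top r_t,\qquad \dot h_t=A_t\dot\theta_t,\qquad\qquad \dot{\bar\theta}_t=-\frac1N\sum_nA_0^\top\bar r_t,\qquad \dot{\bar h}_t=A_0\dot{\bar\theta}_t.$$

We measure both errors at once by

$$g(t):=\|\theta_t-\bar\theta_t\|_F+\max_n\|h_t-\bar h_t\|_2.$$

Lemma 3 gives $A_t=O(1)$ and $A_t-A_0=O(\varepsilon)$. Assumption 2 gives $\|r_t\|\le G$ and $\|r_t-\bar r_t\|\le Mg(t)$. In particular $\dot\theta_t=O(1)$, and

$$\dot\theta_t-\dot{\bar\theta}_t=-\frac1N\sum_n\Big[(A_t-A_0)^\top r_t+A_0^\top(r_t-\bar r_t)\Big]=O\big(\varepsilon+g(t)\big), \tag{13}$$

$$\dot h_t-\dot{\bar h}_t=(A_t-A_0)\dot\theta_t+A_0\big(\dot\theta_t-\dot{\bar\theta}_t\big)=O\big(\varepsilon+g(t)\big). \tag{14}$$

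Both errors vanish at $t=0$, so integration yields $g(t)\le C\int_0^t(\varepsilon+g(s))\,ds$. Grönwall's inequality states that a continuous function with $u(t)\le b+C\int_0^tu(s)\,ds$ on $[0,T]$ satisfies $u(t)\le be^{Ct}$. Taking $u=\varepsilon+g$ and $b=\varepsilon$ gives $g(t)\le\varepsilon e^{CT}$. Since $W_t-\bar W_t=\eta^{1-L}(\theta_t-\bar\theta_t)$, the other two bounds of Theorem 2 follow. □

## C Proof of Theorem 1 (Lazy training)

### C.1 Evaluating the margin

The initialization (1) satisfies the hypothesis of Theorem 2 with $K=1+R$. Since $\mu\ge0$, we have $\varepsilon\le2\eta^{-1}$, and (5)–(7) follow.

For the fast rates, we check that at $W_0$, on each example and for $1\le i<L$,

$$z_i=\eta^i\tilde z_i+O(\eta^{i-1}),\qquad a_i=\eta^i\tilde a_i+O(\eta^{i-1}). \tag{15}$$

The second relation holds for $i=0$ with no error. If it holds for $i-1$, multiplying it by $\eta U_iV_i^\top+R_i$ gives the first relation for $i$. The second relation for $i$ then follows from $a_i=(z_i)_++O(1)$, because $z\mapsto z_+$ is $1$-Lipschitz and positively homogeneous.

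Under Assumption 3, (15) gives $|z_{i,j}|\ge\eta^{1-i}|z_{i,j}|\ge m\eta-c'$ for some constant $c'$. Hence $\mu\ge m\eta-c'$, and

$$\varepsilon\le\eta^{-L}+\eta^{-1}e^{(c'-m\eta)/C_\sigma}=O(\eta^{-L}),$$

where the constant now also depends on $m$. Theorem 2 gives $O(\eta^{-L})$ in (6) and $O(\eta^{-(2L-1)})$ in (7). □

### C.2 Remarks on the constants

The proof above uses both the residual bound $G$ and the initial loss. Either one can be dispensed with.

*The residual bound is automatic.* Neither Lemma 3 nor (12) uses $G$. Together they show that $\nabla_Wh=O(\eta^{L-1})$ on the segment from $W_0$ to $W_t$, whose length is $O(\eta^{1-L})$. Thus $h_t=O(1)$, and $\|r_t\|\le\|\nabla_u\ell(0,y_n)\|+M\|h_t\|$ is bounded independently of $\eta$.

*For large $\eta$, the initial loss is not needed.* The constants in Anonymous (2026) involve the loss only through $G$ and $M$, and our argument recovers this dependence. Lemma 3 with $\rho=0$ gives $\|A_0\|\le K_0$ for some constant $K_0$. Now take $\rho:=(K_0+1)GT+1$. Since $\varepsilon\le2/\eta$, Lemma 3 gives $\|A\|\le K_0+1$ on the ball of radius $\rho\eta^{1-L}$ once $\eta$ is large enough. In that ball $\|\dot\theta_t\|\le(K_0+1)G$, so $\|\theta_t\|$ cannot reach $\rho$ by time $T$. This value of $\rho$ can replace the one from (12), and the rest of the proof is unchanged.
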